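# Measuring the entanglement of a large random state: the exact error of separable measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the mean square error in estimating the entanglement entropy, the subsystem purity and related quantities from $N$ copies of a Haar-random pure state on $\mathbb C^d\otimes\mathbb C^K$. We assume $d\to\infty$, $K/d\to\kappa\in(1,\infty)$ and $\log N=o(d)$. For $N\gg d^3$ we determine, with its exact leading constant, the least error of separable measurements on the copies held by the first party. It equals a second-order Cramér–Rao bound optimized over a one-copy measurement, and three rounds of single-copy measurements attain it. For smaller $N$ we find the error up to constant factors. Joint measurements reach the integrated quantum Cramér–Rao bound once $N\gg d^2$. Within that range, separable measurements match them if and only if $N\gg d^4$, far beyond the cost of tomography. If each bipartite copy can be measured as a whole, $N\gg d^2$ suffices without quantum memory.

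---

A quantum memory is costly, so one would like to know when it improves an estimate. For the entanglement of a pure state there is a well-known answer. Acín, Tarrach and Vidal [1] showed that for two qubits it is optimal to measure the copies held by one party, Alice, and ignore the other, Bob. Bagan, Ballester, Muñoz-Tapia and Romero-Isart [2] then proved that, as the number $N$ of copies grows, Alice can do equally well by measuring them one at a time. Ballester [3] extended this to any fixed dimension $d$. In the limit, therefore, both the partner and the memory can be dispensed with.

These results do not say how large $N$ must be. For a many-body system $d$ is exponential in the number of particles, and what matters is the best separable strategy before the limit sets in. We solve that problem asymptotically for a Haar-random state whose two parts have large dimensions in a fixed ratio $\kappa>1$, with $N$ subexponential in $d$.

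Our main result is a formula, exact to leading order for $N\gg d^3$, for the least mean square error $R_{\rm sep}$ over all separable measurements on Alice's copies. We also obtain, with no lower restriction on $N$,

$$R_{\rm joint}\asymp\frac1{N+d^2},\qquad R_{\rm sep}\asymp\frac1{N+d^2}+\frac{d^4}{(N+d^3)^2}.\tag{1}$$

The advantage of a memory thus rises to a factor of order $d$ at $N\asymp d^3$, the scale at which single-copy tomography becomes possible [4,5]. It disappears precisely when $N\gg d^4$. With Bob's system available, it disappears already for $N\gg d^2$.

The closest earlier work is that of Lee and Wadhwa [6]. They found, up to constant factors, the worst-case number of copies needed to estimate the purity to relative error $\epsilon$ by adaptive single-copy measurements. Their term $d^2/\epsilon$ corresponds to our $d^4/N^2$, so for worst-case purity that order of magnitude is theirs. Bounds up to constants cannot show that two classes of measurements are equally efficient. Here we obtain the constant and a protocol that achieves it, treat non-polynomial quantities such as the entropy, and allow all separable measurements, including those with no sequential implementation.

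Optimized Fisher information also governs high-precision estimation of linear observables, up to logarithmic factors [7]. Entropy estimation with fixed measurements is studied in [8], and classical efficiency thresholds for smooth functionals in [9]. Gill [10] justified integrated quantum Cramér–Rao bounds in fixed dimension.

We first compute the joint-measurement benchmark. We then turn to separable measurements, prove the lower bound and give a protocol that attains it. Finally we bring Bob back and discuss what remains open.

We work in the Bayesian framework. Let $\psi$ be Haar distributed in $\mathbb C^d\otimes\mathbb C^K$, let $\rho$ be Alice's reduced state, and put

$$X=d\rho,\qquad \tau={\rm tr}/d,\qquad n=dK.$$

On $\Omega=\{X>0:\tau X=1\}$ the prior density is proportional to $(\det X)^{K-d}$ [11]. The quantity to be estimated is

$$f(X)=\tau\varphi(X),\qquad \varphi''(x)=c_0+\int_{[0,\infty)}\frac{d\nu(t)}{(x+t)^2},\tag{2}$$

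where $c_0\ge0$, $\nu$ is a positive measure, and $0<\varphi''(1)<\infty$. For $\varphi=x\log x$, the entanglement entropy is $\log d-f$. For $\varphi=x^2$ we get $d\,{\rm tr}\rho^2$. The class also contains $x^q/[q(q-1)]$ for $0<q<2$, $q\ne1$, and $-\log x$.

The figure of merit is $\mathbb E(\hat f-f)^2$, averaged over the prior and the outcomes. Its infimum is denoted by:

- $R_{\rm joint}$, over all measurements on $\psi^{\otimes N}$;
- $R_{\rm sep}$, over POVMs on $\rho^{\otimes N}$ whose elements are sums of tensor products of $N$ positive operators;
- $R_{\rm pair}$, over protocols that measure one whole copy of $\psi$ at a time and keep only classical records.

The second class includes every adaptive protocol that Alice can run without a quantum memory.

*Unless otherwise stated, $d\to\infty$, $K/d\to\kappa\in(1,\infty)$, $\log N=o(d)$, and $\varphi$ is a fixed function of the form (2).* The positive constants $c,C$ depend only on $\kappa$ and $\varphi$, and asymptotic inequalities are meant for large $d$. We write $\ll$, $\sim$ and $\asymp$ when a ratio tends to zero, tends to one, or stays between two positive constants.

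We use the following standard facts about Wishart matrices [12,13], with $\|\cdot\|$ the operator norm.

- There are $0<a<1<b$ such that $2a\le X\le b/2$ with probability at least $1-e^{-cd}$.
- Every fixed moment of $\|X\|$ and of $\|X^{-1}\|$ is bounded.
- The ordered eigenvalues of $X$ approach those of $X_*$, uniformly and in probability. Here $X_*$ is the diagonal matrix of $d$ equally spaced quantiles of the Marchenko–Pastur law $\mu$ of mean $1$ and variance $1/\kappa$, rescaled so that $\tau X_*=1$.

We set $\Omega_0=\{\sigma\in\Omega:a\le\sigma\le b\}$.

Hermitian matrices carry the scalar product $\langle Y,Z\rangle=\tau(YZ)$ and its norm $|Y|$. The traceless ones form the tangent space $\mathcal T$ of $\Omega$, of dimension $D=d^2-1$. We identify quadratic forms on $\mathcal T$ with operators and write ${\rm Tr}$ for their trace. The gradient $g_X$ of $f$ is the traceless part of $\varphi'(X)$. The Hessian is

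$$H_X[Y,Y]=c_0|Y|^2+\int\tau\big[(X+t)^{-1}Y(X+t)^{-1}Y\big]\,d\nu(t).$$

Since ${\rm tr}(PYPY)$ increases with $P\ge0$, for $\theta\ge1$ we have

$$X'\le\theta X\quad\Longrightarrow\quad H_X\le\theta^2H_{X'}.\tag{3}$$

This holds on all Hermitian $Y$. Comparing with the identity matrix and integrating along a segment gives

$$\begin{gathered}\varphi''(1)\|X\|^{-2}\le H_X\le\varphi''(1)\|X^{-1}\|^2,\\ |\varphi'(X)-\varphi'(\sigma)|\le C\max(\|X^{-1}\|,\|\sigma^{-1}\|)^2\,|X-\sigma|.\end{gathered}\tag{4}$$

Finally, $v_X(z)=\tau(Xz^2)-[\tau(Xz)]^2$ is the variance of the observable $z$ in the state $X/d$. By the facts above,

$$v_d:=\mathbb E\,v_X(g_X)\ \longrightarrow\ v:=\int x\varphi'(x)^2d\mu-\Big(\int x\varphi'(x)\,d\mu\Big)^2>0.$$

The integrated quantum Cramér–Rao bound is $v_d/N$.

We begin with joint measurements, for which standard tools [14,15] give the answer.

**Proposition 1.** *Alice alone can attain $R_{\rm joint}$. One has $R_{\rm joint}\le v_d/(N+n)$ and $R_{\rm joint}\asymp1/(N+d^2)$. If $N\gg d^2$, then $R_{\rm joint}\sim v/N$.*

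*Proof.* Let $s_N$ be the dimension of the symmetric subspace of $(\mathbb C^n)^{\otimes N}$, and let $\Gamma=\mathbb E[f\,|\psi\rangle\langle\psi|^{\otimes N}]$. For a POVM $\{O_\chi\}$ on that subspace with estimates $\hat f_\chi$, put $T=\sum\hat f_\chi O_\chi$. Since $\sum\hat f_\chi^2O_\chi\ge T^2$, the error is at least

$$\mathbb Ef^2-2\,{\rm tr}\,\Gamma T+{\rm tr}\,T^2/s_N,$$

with equality for the spectral measurement of $T$. The optimum is $T=s_N\Gamma$. This operator commutes with $U(d)\times U(K)$, which acts on the symmetric subspace without multiplicities. It is therefore a function of the Young diagram, which Alice can measure [16].

The minimum equals $\mathbb Ef^2-s_N\mathbb E[f(\psi)f(\psi')|\langle\psi|\psi'\rangle|^{2N}]$, with $\psi'$ an independent Haar vector. Expand $f=\sum f_k$ in spherical harmonics of bidegree $(k,k)$. The Berezin kernel $s_N|\langle\psi|\psi'\rangle|^{2N}$ has eigenvalues $b_k$ on these [15], so

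$$R_{\rm joint}=\sum_k(1-b_k)\,\mathbb Ef_k^2,\qquad b_k=\prod_{j=0}^{k-1}\frac{N-j}{N+n+j}.$$

Put $\lambda_k=\sum_{j<k}(n+2j)=k(k+n-1)$. The inequalities $\prod(1+x_j)\ge1+\sum x_j$ and $\prod(1-y_j)\ge1-\sum y_j$, for $x_j\ge0$ and $0\le y_j\le1$, give

$$\frac{\lambda_k}{N+\lambda_k}\le1-b_k\le\frac{\lambda_k}{N+n}.$$

The spherical Laplacian has eigenvalue $4\lambda_k$ on $f_k$, and the squared spherical gradient of $f$ is $4v_X(g_X)$. Hence $\sum\lambda_k\mathbb Ef_k^2=v_d$, which proves the upper bound.

Given $\varepsilon>0$, choose a polynomial $p$, of degree $m$ say, with $\int x(\varphi'-p')^2d\mu<\varepsilon$. The function $\tau p(X)$ has no harmonics beyond $m$. The same identity applied to $f-\tau p(X)$ thus gives $\sum_{k>m}\lambda_k\mathbb Ef_k^2\le\varepsilon$ for large $d$. Therefore $R_{\rm joint}\ge(v_d-\varepsilon)/(N+\lambda_m)$, where $\lambda_m=O(d^2)$. ∎

We now turn to separable measurements. The Fisher information of a one-copy POVM $M=\{M_\chi\}$ at $\sigma\in\Omega_0$ is the form

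$$I_M(\sigma)[Y,Y]=\sum_\chi\frac{[\tau(M_\chi Y)]^2}{\tau(M_\chi\sigma)},$$

with an integral for continuous outcomes. For a positive definite form $B$ on $\mathcal T$, define

$$\begin{aligned}\Psi_\sigma(B)&=\langle g_\sigma,B^{-1}g_\sigma\rangle+\tfrac12{\rm Tr}\big[(H_\sigma B^{-1})^2\big],\\ \Phi_N(\sigma)&=\inf_M\Psi_\sigma\big(NI_M(\sigma)\big).\end{aligned}\tag{5}$$

The infimum is over informationally complete $M$. The first term of $\Psi_\sigma$ is the Cramér–Rao bound. It favors measuring in the eigenbasis of $\sigma$. The second is a correction of Bhattacharyya type [17]. It penalizes any measurement that neglects the off-diagonal entries.

**Theorem 2.** *Under the standing assumptions, if $N\gg d^3$, then*

$$R_{\rm sep}\sim\Phi_N(X_*).$$

*This error is attained asymptotically by single-copy measurements made in three rounds, with one fixed POVM in each round.*

**Theorem 3.** *Under the standing assumptions, Eq. (1) holds. If $N\gg d^2$, then $R_{\rm sep}\sim R_{\rm joint}$ if and only if $N\gg d^4$.*

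Before the proofs we collect some properties of $\Phi_N$. The function $\Psi_\sigma$ decreases with $B$, and $\Psi_\sigma(\theta B)\ge\theta^{-2}\Psi_\sigma(B)$ for $\theta\ge1$. Choosing a POVM at random and recording the choice averages the Fisher informations. Refining a POVM to rank one can only increase its information.

For a unit vector $u$ and an orthonormal basis $\{Y_j\}$ of $\mathcal T$, one has $\sum_j\langle u|Y_j|u\rangle^2=d-1$. Writing $U$ for the uniform POVM $\{d|u\rangle\langle u|\,du\}$, it follows that on $\Omega_0$

$${\rm Tr}\,I_M\le\frac da,\qquad I_U\ge\frac1{b(d+1)}.\tag{6}$$

Let $I_z$ be the information of a measurement in an eigenbasis of $z\in\mathcal T$. The Schwarz inequality gives $\langle z,Y\rangle^2\le v_\sigma(z)I_z[Y,Y]$. Since $\langle w,B^{-1}w\rangle=\sup_Y\{2\langle w,Y\rangle-B[Y,Y]\}$, for $m>0$ we obtain

$$\langle w+z,(B+mI_z)^{-1}(w+z)\rangle\le\langle w,B^{-1}w\rangle+\frac{v_\sigma(z)}m.\tag{7}$$

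Note that $v_\sigma(z)\le b|z|^2$. A small change of the gradient can thus be paid for with a small fraction of the copies.

**Lemma 4.** *For $\sigma\in\Omega_0$ and $0<\varepsilon<1$,*

$$\frac{v_\sigma(g_\sigma)}N+\frac{c\,d^4}{N^2}\le\Phi_N(\sigma)\le\frac{v_\sigma(g_\sigma)}{(1-\varepsilon)N}+\frac{C\,d^4}{\varepsilon^2N^2}.\tag{8}$$

*If the ordered eigenvalues of $\sigma$ are uniformly within $o(1)$ of those of $X_*$, then $\Phi_N(\sigma)\sim\Phi_N(X_*)\asymp1/N+d^4/N^2$.*

*Proof.* The quantum Cramér–Rao inequality [18] states that $\langle g_\sigma,I_M^{-1}g_\sigma\rangle\ge v_\sigma(g_\sigma)$. By (4), (6) and convexity,

$${\rm Tr}[(H_\sigma I_M^{-1})^2]\ge c\,{\rm Tr}\,I_M^{-2}\ge cD^3/({\rm Tr}\,I_M)^2\ge c\,d^4.$$

For the upper bound, use $U$ with probability $\varepsilon$ and the eigenbasis of $g_\sigma$ otherwise.

For the last claim, unitary invariance lets us take $\|\sigma-X_*\|\to0$. Then $\theta^{-1}\sigma\le X_*\le\theta\sigma$ with $\theta\to1$, and $z=g_\sigma-g_{X_*}$ satisfies $|z|\to0$. Mix any $M$ with a fraction $\varepsilon$ of the eigenbasis of $z$. From $I_M(\sigma)\ge\theta^{-1}I_M(X_*)$, (3) and (7),

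$$\Phi_N(\sigma)\le\theta^6(1-\varepsilon)^{-2}\Phi_N(X_*)+b|z|^2/(\varepsilon N).$$

The same holds with $\sigma$ and $X_*$ exchanged. Since $v_{X_*}(g_{X_*})\to v>0$, the last term is negligible by (8), and we may let $\varepsilon\to0$. ∎

The lower bound is proved one outcome at a time. A separable POVM can be refined, without increasing the error, until each element is proportional to $\bigotimes_i|u_i\rangle\langle u_i|$. The likelihood of that outcome is proportional to $\prod_i\ell_i(X)$, where $\ell_i(X)=\langle u_i|X|u_i\rangle$. The posterior is then $\pi\propto e^{-V}$, with

$$V=V_0-\log\det\mathcal L(X),\qquad\mathcal L(X)=X^{\oplus(K-d)}\oplus\ell_1(X)\oplus\dots\oplus\ell_N(X).\tag{9}$$

So far $V_0=0$, but we allow any convex quadratic $V_0$ to accommodate side information. The next lemma is a second-order van Trees inequality [17]. The linearity of $\mathcal L$ lets us control its remainder in high dimension.

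**Lemma 5.** *Let $\pi$ have the form (9). Let $F$ be smooth on $\Omega$, with $F$ and its first two derivatives $O(\|X^{-1}\|^2)$ near the boundary. Fix $\sigma\in\Omega_0$, a form $H>0$, and a form $B$ with $B\ge V''(\sigma)$ and $B\ge\beta>0$. Suppose that a function $\theta(X)\ge1$ satisfies $\sigma\le\theta X$ and $F''(X)\ge\theta^{-2}H$. Put*

$$\bar g=\mathbb E_\pi\nabla F,\qquad P=\langle\bar g,B^{-1}\bar g\rangle+\tfrac12{\rm Tr}[(HB^{-1})^2].$$

*Then, for $0<\eta<1$,*

$${\rm Var}_\pi F\ge(\mathbb E_\pi\theta^4)^{-2}\Big[(1-\eta)P-\frac{3d^4\|H\|^2}{\eta a^2\beta^3}\Big].\tag{10}$$

*Proof.* All averages here are over $\pi$. It vanishes to order $K-d$ on $\partial\Omega$, so for large $d$ our integrations by parts have no boundary terms.

Put $w=B^{-1}\bar g$ and $A=B^{-1}HB^{-1}$. Let $Y_j$ be orthonormal eigenvectors of $A$, with eigenvalues $\alpha_j\ge0$. An argument $A$ in a multilinear form will stand for the contraction $\sum_j\alpha_j[Y_j,Y_j]$. Define

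$$Z_1=\langle w,\nabla V\rangle,\qquad Z_2=\langle\nabla V,A\nabla V\rangle-{\rm Tr}(AV''),\qquad Z=Z_1+\tfrac12Z_2.$$

Integration by parts gives $\mathbb E[GZ_1]=\mathbb E\langle w,\nabla G\rangle$ and $\mathbb E[GZ_2]=\mathbb E\,{\rm Tr}(AG'')$. Thus $\mathbb EZ=0$ and

$$\mathbb E[FZ]\ge P\,\mathbb E\theta^{-2}\ge P\,(\mathbb E\theta^4)^{-1/2}.\tag{11}$$

Taking $G=Z_1$ and $G=Z_2$ yields $\mathbb EZ_1^2=\mathbb EV''[w,w]$, $\mathbb EZ_1Z_2=\mathbb EV'''[w,A]$, and

$$\mathbb EZ_2^2=\mathbb E\big\{2{\rm Tr}[(AV'')^2]+2V'''[A\nabla V,A]-V''''[A,A]\big\}.$$

One more integration by parts shows that $\mathbb EV'''[A\nabla V,A]=\mathbb EV''''[A,A]$. Hence

$$\mathbb EZ^2=\mathbb E\Big\{V''[w,w]+\tfrac12{\rm Tr}[(AV'')^2]+V'''[w,A]+\tfrac14V''''[A,A]\Big\}.\tag{12}$$

To bound the last two terms, write $\hat Y=\mathcal L(X)^{-1/2}\mathcal L(Y)\mathcal L(X)^{-1/2}$ and $Q=\sum_j\alpha_j\hat Y_j^2$. Differentiating (9) gives $V''[Y,Y]\ge{\rm tr}\,\hat Y^2$, and

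$$V'''[w,A]=-2\,{\rm tr}(\hat wQ)\le\eta V''[w,w]+\eta^{-1}{\rm tr}\,Q^2,$$

$$V''''[A,A]=\sum_{j,k}\alpha_j\alpha_k\,{\rm tr}\big(4\hat Y_j^2\hat Y_k^2+2\hat Y_j\hat Y_k\hat Y_j\hat Y_k\big)\le6\,{\rm tr}\,Q^2.$$

Since $\sum_jY_j^2$ is $D$ times the identity, every block of $Q$ has norm at most $D\|A\|\|X^{-1}\|^2$. Also ${\rm tr}\,Q\le{\rm Tr}(AV'')$. The assumption $\sigma\le\theta X$ implies $\|X^{-1}\|\le\theta/a$ and, as in (3), $V''(X)\le\theta^2B$. Therefore

$${\rm tr}\,Q^2\le\|Q\|\,{\rm tr}\,Q\le\frac{\theta^4d^4\|H\|^2}{a^2\beta^3}.$$

The first two terms in the braces of (12) add up to at most $\theta^4P$. We conclude that $\mathbb EZ^2\le W\,\mathbb E\theta^4$, where

$$W=(1+\eta)P+\frac{3d^4\|H\|^2}{\eta a^2\beta^3}.$$

By (11) and the Schwarz inequality, ${\rm Var}\,F\ge(\mathbb E\theta^4)^{-2}P^2/W$. Finally, $P^2/W\ge2P-W$. ∎

*Proof of the lower bound in Theorem 2.* Fix a refined separable measurement. We give Alice the additional datum

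$$\sigma=X+sG,\qquad s=(d^3/N)^{1/4}\to0,$$

where $G$ is an independent centered Gaussian vector in $\mathcal T$ with covariance $d^{-2}$. This can only reduce her error. The matrix $G$ is a traceless GUE matrix, normalized so that every moment of $\|G\|$ is bounded. The posterior has the form (9) with $V_0=d^2|X-\sigma|^2/(2s^2)$.

Let

$$\theta=1+\|X-\sigma\|\max(\|X^{-1}\|,1/a).$$

If $\sigma\in\Omega_0$, then $\theta^{-1}\sigma\le X\le\theta\sigma$. Over the joint law, $\mathbb E(\theta^4-1)\to0$. By Markov's inequality, (4) and the properties of the prior, the following hold with probability tending to one, uniformly in the measurement:

1. $\sigma\in\Omega_0$, and its ordered spectrum is within $o(1)$ of that of $X_*$;
2. $\mathbb E_\pi\theta^4=1+o(1)$;
3. $z=\mathbb E_\pi g_X-g_\sigma$ satisfies $|z|=o(1)$.

We next show that the vectors $u_i$ of a typical outcome nearly form a one-copy POVM. Put

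$$T(X)=\frac dN\sum_{i=1}^N\frac{|u_i\rangle\langle u_i|}{\ell_i(X)}.$$

The gradient of the log-likelihood is $N(T-\tau T)$, and its Laplacian on $\mathcal T$ is $-\sum_i(d-1)/\ell_i^2$. The outcome probabilities add up to one for every $X$. Taking the Laplacian of that identity gives

$$N^2\,\mathbb E|T-\tau T|^2=\mathbb E\sum_i\frac{d-1}{\ell_i(X)^2}\le CNd.$$

Since $\|Y\|^2\le d|Y|^2$, we get $\mathbb E\|T-\tau T\|^2\le Cd^2/N\to0$. Moreover $\tau(TX)=1$, so $|\tau T-1|\le\|T-\tau T\|$. Thus $\|T(X)-1\|\to0$ in probability.

Fix $\varepsilon>0$. Because $T(\sigma)\le\theta T(X)$, we have $T(\sigma)\le1+\varepsilon$ with probability tending to one. On that event the operators

$$M_i=\frac{d\,|u_i\rangle\langle u_i|}{(1+\varepsilon)N\ell_i(\sigma)}$$

can be completed to a POVM $M$, and

$$\sum_i\frac{\langle u_i|Y|u_i\rangle^2}{\ell_i(\sigma)^2}\le(1+\varepsilon)N\,I_M(\sigma)[Y,Y].$$

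The left side is the likelihood's contribution to $V''(\sigma)$. The prior and $V_0$ contribute at most $Cd^2+d^2/s^2=o(N/d)$. By (6), the form

$$B=N\big[(1+\varepsilon)I_M(\sigma)+\varepsilon I_U(\sigma)\big]$$

satisfies $B\ge V''(\sigma)$ and $B\ge\beta=c\varepsilon N/d$.

Apply Lemma 5 with $F=f$, $H=H_\sigma$ and $\eta=\varepsilon$. Its Hessian hypothesis follows from (3). For fixed $\varepsilon$ the remainder in (10) is $O(d^7/N^3)=o(d^4/N^2)$. By (7), applied to $\bar g$ and $-z$,

$$P\ge\Psi_\sigma(B+\varepsilon NI_z)-\frac{b|z|^2}{\varepsilon N}\ge\frac{\Phi_N(\sigma)}{(1+3\varepsilon)^2}-o(1/N).$$

The last step holds because $B+\varepsilon NI_z$ is $(1+3\varepsilon)N$ times the information of a mixture of three POVMs.

By Lemma 4, the posterior variance is at least $[1-O(\varepsilon)]\Phi_N(X_*)$ with probability tending to one. The mean square error is at least the mean posterior variance, and $\varepsilon$ is arbitrary. ∎

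To attain the bound we need a converse to Lemma 5. The usual Poincaré inequality would lose a factor of two in the Hessian term. The refinement below follows an argument of Cordero-Erausquin, Fradelizi and Maurey [19].

**Lemma 6.** *Let $\pi\propto e^{-V}$ be a probability measure on a compact convex body, on which $V$ is smooth and $V''\ge B>0$. For smooth $F$, with $\bar g=\mathbb E_\pi\nabla F$,*

$${\rm Var}_\pi F\le\langle\bar g,B^{-1}\bar g\rangle+\tfrac12\mathbb E_\pi{\rm Tr}[(F''B^{-1})^2].$$

*Proof.* A linear change of variables makes $B=1$. Approximating from inside, we may take the boundary to be smooth. Let $L=-\Delta+\nabla V\cdot\nabla$. For functions $h$ with vanishing normal derivative, the weighted Reilly formula [20] gives

$$\mathbb E(Lh)^2\ge\mathbb E\big\{{\rm Tr}[(h'')^2]+|\nabla h|^2\big\},$$

since its boundary term is nonnegative on a convex body. In particular the Poincaré inequality ${\rm Var}\,G\le\mathbb E|\nabla G|^2$ holds.

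Solve the Neumann problem $Lh=F-\mathbb EF$, and write $\nabla h=e+\xi$ with $e$ constant and $\mathbb E\xi=0$. Poincaré's inequality gives $\mathbb E\,{\rm Tr}[(h'')^2]\ge\mathbb E|\xi|^2$. Hence

$$\begin{aligned}{\rm Var}\,F&=2\mathbb E\langle\nabla F,\nabla h\rangle-\mathbb E(Lh)^2\\&\le2\langle\bar g,e\rangle-|e|^2+\mathbb E\big[2\langle\nabla F-\bar g,\xi\rangle-2|\xi|^2\big]\\&\le|\bar g|^2+\tfrac12\mathbb E|\nabla F-\bar g|^2.\end{aligned}$$

Now apply Poincaré's inequality to each component of $\nabla F$. ∎

We also use the tomography bound of Guţă, Kahn, Kueng and Tropp [4]. If the uniform POVM is applied to $m$ copies of a state $\rho$ in dimension $d$, the average $\hat\rho$ of $(d+1)|u\rangle\langle u|-1$ satisfies

$$\Pr(\|\hat\rho-\rho\|\ge t)\le2e^{c_1d-c_2mt^2},\qquad0<t\le1,\tag{13}$$

with absolute constants $c_1,c_2>0$.

*Proof of the upper bound in Theorem 2.* Fix a small $\varepsilon>0$, and put $N_0=\lfloor\varepsilon N\rfloor$ and $N_1=N-2N_0$. The first two rounds follow the two-step scheme of Gill and Massar [21], also used in [2,3].

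*First round.* Alice applies $U$ to $N_0$ copies and sets $\sigma=d\hat\rho$. If $\sigma\notin\Omega_0$ she outputs zero. Let

$$\mathcal C=\{X:\tau X=1,\ \|X-\sigma\|\le\delta\},\qquad\delta=C(d^3/N_0)^{1/2}\to0.$$

By (13), for a suitable $C$ we have $\sigma\in\Omega_0$ and $X\in\mathcal C$ except with probability $O(e^{-cd})$. Throughout $\mathcal C$, $\theta^{-1}\sigma\le X\le\theta\sigma$ with the constant $\theta=(1-\delta/a)^{-1}\to1$.

*Second round.* She chooses a rank-one POVM $M$ with $\Psi_\sigma(NI_M)\le(1+\varepsilon)\Phi_N(\sigma)$. She applies the mixture $M'=(1-\varepsilon)M+\varepsilon U$ to $N_1$ copies. Given $\sigma$ and $X\in\mathcal C$, the forms

$$S_i[Y,Y]=\langle u_i|Y|u_i\rangle^2/\ell_i(\sigma)^2$$

are independent. They satisfy

$$\mathbb ES_i\ge\theta^{-1}I_{M'}(\sigma),\qquad0\le S_i\le d/a^2\le(Cd^2/\varepsilon)\,I_{M'}(\sigma).$$

The matrix Chernoff bound [22] says that a sum of independent positive $D\times D$ matrices, each of norm at most $r$ and with total mean at least $m$, is at least $(1-\varepsilon)m$ except with probability $De^{-\varepsilon^2m/(2r)}$. After conjugating by $I_{M'}^{-1/2}$, it gives

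$$\sum_iS_i\ge(1-\varepsilon)\theta^{-1}N_1I_{M'}(\sigma),\tag{14}$$

except with probability $De^{-c\varepsilon^3N/d^2}\le e^{-d}$.

Let $\pi$ be the posterior after both rounds, conditioned on $\mathcal C$. The prior and the first round contribute convex terms to $V$. When (14) holds we therefore have, on all of $\mathcal C$,

$$V''\ge\theta^{-2}\sum_iS_i\ge(1-5\varepsilon)NI_M(\sigma).$$

Define

$$z=\mathbb E_\pi g_X-g_\sigma,\qquad F(X)=f(X)-\tau(zX).$$

Then $|z|\le C\delta$ by (4), and $\mathbb E_\pi\nabla F=g_\sigma$ exactly. When (14) holds, Lemma 6 and (3) give

$${\rm Var}_\pi F\le[1+O(\varepsilon)]\,\Phi_N(\sigma).\tag{15}$$

*Third round.* Alice measures the observable $z$ on the last $N_0$ copies. With $\bar z$ the sample mean, she outputs $\hat f=\mathbb E_\pi F+\bar z$. Her error is

$$\hat f-f=[\mathbb E_\pi F-F(X)]+[\bar z-\tau(zX)].$$

Given $X$ and the earlier data, the second bracket has mean zero and variance at most $\|X\||z|^2/N_0$. It therefore adds only $o(1/N)$ to the mean square error.

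Given the data of the first two rounds and the event $X\in\mathcal C$, the first bracket has mean square ${\rm Var}_\pi F$, which (15) bounds. The exceptional events have probability $O(e^{-cd})$, and both $f$ and the first bracket have bounded fourth moments. These events thus contribute $O(e^{-cd/2})=o(1/N)$. This is the only use of $\log N=o(d)$.

By Lemma 4, $\Phi_N(\sigma)/\Phi_N(X_*)$ is bounded on $\Omega_0$ and tends to one in probability. The total error is at most $[1+O(\varepsilon)+o(1)]\Phi_N(X_*)$. Letting $\varepsilon\to0$ slowly completes the proof. ∎

*Proof of Theorem 3.* For arbitrary $N$, apply Lemma 5 with

$$V_0=0,\quad\sigma=1,\quad H=\varphi''(1),\quad\theta=\max(\|X\|,\|X^{-1}\|),\quad\eta=\tfrac12.$$

Take $B=V''(1)+\beta$, where $\beta=\Lambda(N/d+d^2)$ and $\Lambda$ is a large constant. For every outcome,

$${\rm Tr}\,V''(1)=d(K-d)D+N(d-1)\le D\beta.$$

Hence $P\ge c\,{\rm Tr}\,B^{-2}\ge c\,d^2/\beta^2$. The remainder in (10) is at most $Cd^2/(\Lambda\beta^2)$, which is absorbed when $\Lambda$ is large. Averaging over outcomes with Jensen's inequality, and using $\mathbb E\theta^4\le C$, we find

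$$R_{\rm sep}\ge\frac{c\,d^4}{(N+d^3)^2}.\tag{16}$$

Together with $R_{\rm sep}\ge R_{\rm joint}$, this is the lower bound in (1).

For the upper bound, passing to subsequences reduces us to two cases. If $N=O(d^3)$, the prior mean has error at most $v_d/n=O(d^{-2})$, by Proposition 1 with no copies. If $N\gg d^3$, Theorem 2 and (8) apply.

Now let $N\gg d^2$, so that $R_{\rm joint}\sim v/N$. If $N\gg d^4$, Theorem 2 and (8) give $R_{\rm sep}\sim v/N$. Otherwise $N/d^4\to\alpha<\infty$ along a subsequence. For $\alpha>0$ the same results give $\liminf R_{\rm sep}/R_{\rm joint}\ge1+c/\alpha$ along it. For $\alpha=0$ the ratio diverges, by (16). ∎

We add two remarks. The first makes the optimization in (5) more concrete. Let $x_k$ be the eigenvalues of $X_*$, and let $h(x,y)=[\varphi'(x)-\varphi'(y)]/(x-y)$. Then

$$\begin{aligned}\Phi_N(X_*)\sim\inf_J\Bigg\{&\frac1N\sup_{\sum y_k=0}\Big[\frac2d\sum_k\varphi'(x_k)y_k-\frac1{d^2}\sum_{k,l}J_{kl}y_ky_l\Big]\\&+\frac{d^2}{2N^2}\sum_{k\ne l}\frac{h(x_k,x_l)^2}{J_{kl}^2}\Bigg\}.\end{aligned}\tag{17}$$

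Here $J_{kl}=\mathbb E\,q_kq_l$, and $q$ ranges over nonnegative random vectors with $\mathbb Eq_k=1$ and $\sum_kx_kq_k=d$.

To see this, note that $\Psi_{X_*}$ is convex in $B$, its second term being $\frac12{\rm Tr}[(H^{-1/2}BH^{-1/2})^{-2}]$. It is also invariant under diagonal unitaries. We may therefore take $M$ of rank one and average it over phases. Its vectors then have entries $\sqrt{q_k}\,e^{i\phi_k}$, with independent uniform phases and $q$ as above. Its information is

$$I_M[Y,Y]=d^{-2}\sum_{k,l}J_{kl}Y_{kk}Y_{ll}+d^{-2}\sum_{k\ne l}J_{kl}|Y_{kl}|^2.$$

This gives (17), apart from the contribution of the $d-1$ diagonal directions to the Hessian term. After mixing in $\varepsilon U$, that contribution is $O(d^3/(\varepsilon N)^2)$, which is negligible.

The second remark concerns equal dimensions, the analog of the hard-sphere prior of [2]. *The lower bound (16) also holds when $K\ge d$ and $K/d\to1$.* To prove it, take $m=\lfloor d/2\rfloor$ and write

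$$X=\begin{pmatrix}A&AZ\\Z^\dagger A&S+Z^\dagger AZ\end{pmatrix},$$

with $A$ of size $m$. The Jacobian is $(\det A)^{2(d-m)}$, and $\det X=\det A\det S$. Reveal $Z$ and $S$ to Alice, and put $W=(1+ZZ^\dagger)^{1/2}A(1+ZZ^\dagger)^{1/2}$. Then $X$ is an isometric image of $W$ plus the known matrix $0\oplus S$, and $t={\rm tr}\,W/d$ is known.

The conditional law of $\tilde X=mW/{\rm tr}\,W$ is our prior with dimensions $m$ and $K+d-m$, whose ratio tends to $3$. Each copy of $\rho$ is obtained from a copy of $\tilde X/m$ by a known channel, so a separable measurement remains separable. As a function of $\tilde X$, $f$ has Hessian at least $\varphi''(1)t^2\|X\|^{-2}$.

The proof of (16) now applies with $\theta=\max(\|\tilde X^{-1}\|,\|X\|/t)$. This has bounded fourth moment, because $t\ge{\rm tr}A/d$ and the latter has the beta law with parameters $mK$ and $(d-m)K$.

For the entropy and the purity, $v_d$ stays bounded at $\kappa=1$, and the proof of $R_{\rm joint}\le v_d/(N+n)$ is unchanged. For these quantities, then, $R_{\rm sep}/R_{\rm joint}\to\infty$ throughout $d^2\ll N\ll d^4$ for equal dimensions too.

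We return to $\kappa>1$ and to Bob. By Proposition 1 his system is of no use to an observer with a quantum memory. Without a memory, it lowers the threshold from $d^4$ to $d^2$.

**Theorem 7.** *Under the standing assumptions, if $N\gg d^2$, then $R_{\rm pair}\sim R_{\rm joint}\sim v/N$.*

*Proof.* Only the upper bound is needed. Let $N_0=\lfloor\varepsilon N\rfloor$. Apply the uniform POVM of $\mathbb C^n$ to $N_0$ copies of $\psi$, and let $\hat\psi$ be a top eigenvector of the linear estimate, with a random phase. Let $\omega\in[0,\pi/2]$ be its angle with $\psi$. Since $\sin\omega$ is at most twice the operator-norm error of the estimate, (13) gives $\mathbb E\omega^4\le C(n/N_0)^2$.

By unitary covariance, $\psi$ equals $\psi_\omega$ up to a phase, where

$$\psi_t=\cos t\,\hat\psi+\sin t\,\xi$$

and $(\hat\psi,\xi)$ is a Haar-random orthonormal pair independent of $\omega$. Let $\sigma/d$ be Alice's reduced state of $\hat\psi$, and split

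$$f(X)=\tau[\varphi'(\sigma)X]+G(\psi).$$

The spherical gradient of $G$ satisfies

$$|\nabla G|^2=4v_X\big(\varphi'(X)-\varphi'(\sigma)\big)\le4\|X\|\,|\varphi'(X)-\varphi'(\sigma)|^2.$$

Writing the two vectors as $d\times K$ matrices shows that, at $\psi_t$,

$$|X-\sigma|\le(\|X\|^{1/2}+\|\sigma\|^{1/2})\,t.$$

For fixed $t$, both $\psi_t$ and $\hat\psi$ are Haar distributed. Equation (4) and Hölder's inequality therefore give

$$\mathbb E|\nabla G(\psi_t)|^2\le Ct^2.\tag{18}$$

Let $\bar G(t)$ be the average of $G(\psi_t)$ over $\xi$. It is a known function once $\hat\psi$ is known. The Poincaré inequality on the sphere of $\xi$ has constant $1/(2n-3)$, and differentiation in $\xi$ brings a factor $\sin t$. Using (18) in that inequality, and separately integrating it in $t$, we get

$$\mathbb E[G(\psi_t)-\bar G(t)]^2\le\frac{Ct^4}n,\qquad\mathbb E[\bar G(t)-\bar G(t')]^2\le C(t^2-t'^2)^2.\tag{19}$$

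Next measure the projector onto $\hat\psi$ on $N_0$ further copies. Define $\hat\omega\in[0,\pi/2]$ by equating $\cos^2\hat\omega$ to the observed frequency. The binary relative entropy between $\cos^2\hat\omega$ and $\cos^2\omega$ is at least $-2\log\cos(\hat\omega-\omega)\ge(\hat\omega-\omega)^2$. Chernoff's bound thus gives

$$\Pr\big(|\hat\omega-\omega|>t\,\big|\,\omega\big)\le2e^{-N_0t^2}.$$

The pair $(\omega,\hat\omega)$ is independent of $(\hat\psi,\xi)$, so (19) implies

$$\mathbb E[G(\psi)-\bar G(\hat\omega)]^2\le C\Big(\frac{\mathbb E\omega^4}n+\frac{\mathbb E\omega^2}{N_0}+\frac1{N_0^2}\Big)\le\frac{Cn}{N_0^2}=o(1/N).$$

Finally, Alice measures $\varphi'(\sigma)$ on the remaining $N-2N_0$ copies and adds $\bar G(\hat\omega)$ to the sample mean. That mean is conditionally unbiased for $\tau[\varphi'(\sigma)X]$. By (18), $\mathbb E\,v_X(\varphi'(\sigma))\to v$. The total error is at most $[v+o(1)]/[(1-2\varepsilon)N]$, and $\varepsilon$ is arbitrary. ∎

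To conclude, we have found the optimal error of separable measurements for the entanglement of a large random state, exactly to leading order, for $\kappa>1$ and subexponential $N\gg d^3$. The quantum Cramér–Rao bound must be replaced by the second-order expression (5), and general separable measurements do no better than three rounds of single-copy ones. Once $N\gg d^2$, either the partner or the quantum memory can be given up at no asymptotic cost. Giving up both, as one can for a qubit, requires $N\gg d^4$.

Several questions remain open. For $N=O(d^3)$ we know $R_{\rm sep}$ only up to constants, and for $\kappa=1$ we have proved only its lower bound. The optimal protocol uses a posterior mean, whose computational cost we have not addressed. The first two rounds in Theorem 7 act jointly on Alice's and Bob's halves of a copy, and we do not know whether local operations on the two halves achieve the same threshold.
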